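# Error Asymmetry in Causal and Anticausal Regression under Skewed Noise of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting an effect from its cause is expected to give a smaller squared error than predicting the cause from its effect. The published theorems behind this expectation concern the limit of vanishing noise. We prove a sharp inequality between the two errors that holds at every noise level, for every monotone mechanism and for every predictor. The noise may be any log-concave law, however skewed, or a mixture of centered laws of this kind with finite third moment. For a uniform cause and normalized data, the asymmetry follows with no smallness condition. Log-concavity marks the boundary of this phenomenon: every smooth, strictly log-convex noise density on a compact interval reverses the asymmetry for some mechanism. Over all unimodal noise, the worst ratio of the two errors is exactly $1/4$.

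## 1 Introduction

How well one variable predicts another depends on which of them is the cause. Blöbaum, Washio and Shimizu [1] studied this in the model $E=\phi(C)+N$, where $C\in[0,1]$ and the slope of the increasing function $\phi$ is uncorrelated with the density of $C$. Their theorem says that $\phi$ predicts $E$ at least as well as $\phi^{-1}$ predicts $C$, provided that $L=\phi(1)-\phi(0)\le1$. The derivation discards a Taylor remainder, so it applies to small noise only.

Blöbaum, Janzing, Washio, Shimizu and Schölkopf [2] extended the result to least-squares predictors and cause-dependent noise, again in the limit of vanishing noise. They remark that their theory does not tell how large the noise may be.

We answer this question for log-concave noise. Under the independence postulate of [1], the optimal errors satisfy
$$
\mathcal E_{C|E}\ \ge\ \frac{\mathcal E_{E|C}}{(L+bv)^2}.
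$$
Here $b$ is an explicit width of the noise, and $v$ is a constant of the cause density that equals $1$ for a uniform cause. No derivative of $\phi$ enters, and equality can occur.

The difficulty lies in skewed noise. Even a smooth decreasing noise density can reverse the asymmetry, and exponential noise reverses it if the squared error is replaced by the absolute error. Our proof reduces the problem to truncated exponential noise. In that case we bound a covariance from below by a positive definite quadratic form.

## 2 Background and Problem Setting

### 2.1 General causal structure and notation

We consider a cause $C$ with density $p$ on $(0,1)$, a real effect $E$ and a latent noise $N$. We write $x_+=\max\{x,0\}$, and $|I|$ denotes Lebesgue measure.

### 2.2 Problem setting

Following [3], predicting $E$ from $C$ is called *causal* and predicting $C$ from $E$ *anticausal*. We compare
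$$
\mathcal E_{E|C}=\mathbb E\operatorname{Var}[E|C],\qquad
\mathcal E_{C|E}=\mathbb E\operatorname{Var}[C|E]=\min_\psi\mathbb E\,(C-\psi(E))^2 .
$$
The minimum runs over all measurable $\psi$. A lower bound on $\mathcal E_{C|E}$ therefore covers both the inverse function used in [1] and the reverse regression used in [2]. Shifting $E$ changes neither error, and rescaling $E$ changes only $\mathcal E_{E|C}$.

**Example (Staircase problem).** Let $C$ be uniform, let $\phi(c)=\lfloor kc\rfloor/k$, and let $N$ be uniform on $[0,1/k]$. Then $(C,E)$ is uniform on $k$ squares along the diagonal of the unit square, and both errors equal $1/(12k^2)$.

**Error analysis.** Along smooth approximations of this staircase, the ratio of the errors tends to $1$. The small-noise formula $\int p/\phi'^2$ of [1,2] tends to infinity. That formula can thus be arbitrarily far from the truth at a fixed noise level.

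### 2.3 Assumptions

**Additive noise model.** As in [1,4],
$$
E=\phi(C)+N,\qquad N\perp\!\!\!\perp C,\qquad \mathbb EN=0,\qquad \sigma^2=\operatorname{Var}N\in(0,\infty). \tag{1}
$$
Hence $\mathcal E_{E|C}=\sigma^2$. We only require $\phi$ to be bounded and nondecreasing, and we put $L=\phi(1-)-\phi(0+)$.

**Independence of mechanism and cause.** We take $p$ lower semicontinuous and define the mean slope $s=\int_{(0,1)}p\,d\phi$. The postulate used in [1], which comes from [5], is
$$
s=L. \tag{2}
$$
For a uniform cause it holds for every $\phi$. We also use
$$
v=v(p)=\int_0^\infty\#\{\text{components of }\{p>u\}\}\,du,
$$
which we assume finite. For unimodal $p$ it equals $\sup p$. For continuous $p$ it is half the total variation of $p$, extended by zero outside $(0,1)$.

**Shape of the noise.** A density is *log-concave* if its logarithm is concave. It is *log-affine* if it is proportional to $e^{\lambda x}$ on a bounded interval and zero elsewhere.

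We call $N$ *admissible* if $\mathbb E|N|^3<\infty$ and its law is a mixture of log-concave densities, each with mean zero. After centering, the class contains all log-concave laws. Examples are the Gaussian, exponential, Gumbel and skew-normal laws, the gamma, Weibull and beta laws with shape parameters at least $1$, and their truncations. It also contains heavy-tailed scale mixtures of these laws.

Let $w\le\infty$ be the length of the smallest interval that carries $N$. The *effective width* of the noise is
$$
b=\min\{\,w,\ 6\,\mathbb E|N|^3/\sigma^2\,\}. \tag{3}
$$

## 3 Analysis of Regression Problems

We first treat a uniform cause with log-affine noise. The general case then follows by decomposing the noise and the cause.

### 3.1 Expected prediction error of a mixture

**Lemma 1.** *Suppose that, conditionally on a variable $Z$, every predictor of $C$ from $E$ has error at least $A_Z/B_Z^2$, where $A_Z,B_Z>0$. Then*
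$$
\mathcal E_{C|E}\ \ge\ \mathbb E\frac{A_Z}{B_Z^2}\ \ge\ \frac{(\mathbb EA_Z)^3}{(\mathbb E A_ZB_Z)^2}.
$$
*The first inequality is strict if the conditional inequalities are.*

**Proof.** Average the conditional bounds for the optimal predictor. Then apply Hölder's inequality to $A=(A/B^2)^{1/3}(AB)^{2/3}$. $\square$

### 3.2 Anticausal error under log-affine noise

The following lemma is the core of the paper.

**Lemma 2.** *If $C$ is uniform and $N$ is log-affine, then*
$$
\mathcal E_{C|E}\ \ge\ \frac{\sigma^2}{(L+\min\{w,6\sigma\})^2}.
$$
*The inequality is strict if $\phi$ is strictly increasing.*

**Proof.** The claim is invariant under shifts and positive rescalings of $E$, and under $(C,E)\mapsto(1-C,-E)$. We may therefore assume that $0\le\phi\le L$ and $E=\phi(C)-X$, where $X$ is either uniform on $[0,w]$ or has the density
$$
ae^{-x}\ \text{ on }[0,w],\qquad a=(1-e^{-w})^{-1}. \tag{4}
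$$
Let $H$ be the distribution function of $X$.

*Step 1: a covariance bound.* Let $F_y$ be the distribution function of $C$ given $E=y$, which is continuous. Put
$$
Y=H^{-1}(F_E(C)),\qquad J=\operatorname{Cov}[C,Y].
$$
The variable $Y$ has the law of $X$ and is independent of $E$. Hence $J=\mathbb E[(C-\mathbb E[C|E])(Y-\mathbb EY)]$, and the Cauchy–Schwarz inequality gives
$$
\mathcal E_{C|E}\ge J^2/\sigma^2. \tag{5}
$$
It suffices to prove
$$
J\ \ge\ \frac{\sigma^2}{L+\min\{w,6\sigma\}}. \tag{6}
$$
Strictness then follows as well. Equality in (5) would make $\operatorname{Var}[C|E]$ a positive constant. But for strictly increasing $\phi$, the event $E>\phi(1-\varepsilon)$ has positive probability and forces $C>1-\varepsilon$.

Suppose that $X$ is uniform. Given $E=y$, the cause is uniform on an interval of some length $\ell(y)$, and $\operatorname{Cov}[C,Y|E=y]=\ell(y)w/12$. The density of $E$ is $\ell/w$, and it vanishes outside $[-w,L]$. Thus
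$$
J=\frac1{12}\int\ell^2\ge\frac{w^2}{12(L+w)},
$$
which is (6) because $w=\sqrt{12}\,\sigma$.

From now on $X$ has the density (4). Its variance is
$$
\sigma^2=1-\eta w^2,\qquad \eta=a^2e^{-w}=\frac1{4\sinh^2(w/2)}.
$$

*Step 2: a quadratic form below $J$.* Given $E=y$, the variable $Y$ is a nondecreasing function of $C$. Their joint distribution function is therefore $\min\{F_y(c),H(x)\}$. By Hoeffding's identity [6], a covariance is the integral of the joint distribution function minus the product of the marginal ones. This yields
$$
\operatorname{Cov}[C,Y|E=y]=\int_0^w\!\!\int_0^1\min\{(1-H(x))F_y(c),\ H(x)(1-F_y(c))\}\,dc\,dx .
$$
Define
$$
\mu(dc)=e^{-\phi(c)}dc,\qquad S(c)=\mu((c,1)),\qquad \Sigma(y)=\mu\{\phi>y\}.
$$
The law of $(C,E)$ is $ae^y\mu(dc)\,dy$, restricted to $y<\phi(c)\le y+w$. For fixed $y$ this condition defines an interval in $c$, at whose endpoints $S$ equals $\Sigma(y)$ and $\Sigma(y+w)$. Since $\mathbb E[Y|E]$ is constant, $J$ is the mean of the conditional covariances. Writing $S=S(c)$ and $H=H(x)$, we get
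$$
J=a\int_0^w\!\!\int_0^1\!\!\int_{\mathbb R}e^y\min\{(1-H)(\Sigma(y)-S)_+,\ H\,(S-\Sigma(y+w))_+\}\,dy\,dc\,dx. \tag{7}
$$

We now separate the two endpoints. For all $\xi,\zeta,\theta\ge0$,
$$
\min\{\xi,\zeta\}\ \ge\ \min\{\xi,\theta\}-(\theta-\zeta)_+ .
$$
We apply this with
$$
\theta=S(1-H)(e^x-1)=SH(1-e^{x-w}).
$$
The two expressions agree because $H=a(1-e^{-x})$ and $1-H=a(e^{-x}-e^{-w})$. It follows that the minimum in (7) is at least
$$
(1-H)\int_S^{Se^x}\mathbf 1\{\Sigma(y)>r\}\,dr\ -\ H\int_{Se^{x-w}}^{S}\mathbf 1\{\Sigma(y+w)>r\}\,dr. \tag{8}
$$

Both terms can be integrated over $y$ exactly. For $0<r_1<r_2$, the substitution $r=S(c')$ gives
$$
\int_{r_1}^{r_2}\mathbf 1\{\Sigma(y)>r\}\,dr=\mu\{c':\ r_1<S(c')<r_2,\ \phi(c')>y\}.
$$
Integration against $e^ydy$ produces the factor $e^{\phi(c')}$, which cancels the density of $\mu$. Therefore
$$
\int_{\mathbb R}e^y\int_{r_1}^{r_2}\mathbf 1\{\Sigma(y)>r\}\,dr\,dy=\big|\{c':r_1<S(c')<r_2\}\big|. \tag{9}
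$$

Let $T=-\log S(C)$, let $T'$ be an independent copy, and put $\Gamma(x)=\frac12P(|T-T'|<x)$. Equations (7)–(9) give
$$
J\ \ge\ a\int_0^w\big[(1-H(x))\,\Gamma(x)-e^{-w}H(x)\,\Gamma(w-x)\big]dx.
$$
Replace $x$ by $w-x$ in the second term, and note that
$$
a\big[1-H(x)-e^{-w}H(w-x)\big]=2\eta\,(\cosh(w-x)-1)=2\eta\int_x^w\sinh(w-u)\,du .
$$
Exchanging the order of integration, we obtain
$$
J\ \ge\ \eta\int_0^w\sinh(w-u)\ \mathbb E\,(u-|T-T'|)_+\,du. \tag{10}
$$

*Step 3: the spread of $T$.* We claim that, for every $u>0$,
$$
\mathbb E\,(u-|T-T'|)_+\ \ge\ \frac{u^2}{L+u+2}. \tag{11}
$$
The left side equals $u^2\int g^2$, where $g(z)=P(z\le T\le z+u)/u$ is a probability density.

Let $t_0=-\log S(0)$. The density of $T$ vanishes below $t_0$ and equals $e^{\phi(c)-t}$ at $t=-\log S(c)$. Above $t_0$ it therefore lies between $e^{-t}$ and $e^{L-t}$.

Put $\lambda=1/(L+u+2)$ and define $z_0$ by $e^{z_0}=(1-e^{-u})/(u\lambda)$. Then $g=0$ below $t_0-u$, and
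$$
e^{z_0-z}\le g(z)/\lambda\le e^{z_0+L-z}\qquad(z\ge t_0).
$$
The function $\chi(x)=(2x-x^2)_+$ increases to $\chi(1)=1$ and is nonincreasing afterwards. For $z\ge t_0$ we thus have
$$
\chi(g(z)/\lambda)\le
\begin{cases}
\chi(e^{z_0-z}),& z<z_0,\\
1,& z_0\le z\le z_0+L,\\
\chi(e^{z_0+L-z}),& z>z_0+L.
\end{cases}
$$
The first and third ranges together contribute at most $\int_0^\infty\chi(x)\,dx/x=2$ to $\int\chi(g/\lambda)$. The interval $[t_0-u,t_0]$ contributes at most $u$. Hence
$$
\frac2\lambda-\frac1{\lambda^2}\int g^2\ \le\ \int\chi(g/\lambda)\ \le\ L+u+2=\frac1\lambda .
$$
So $\int g^2\ge\lambda$, which proves (11).

*Step 4: averaging over $u$.* The weight $\eta u^2\sinh(w-u)$ on $[0,w]$ has total mass
$$
\eta\,(2\cosh w-2-w^2)=1-\eta w^2=\sigma^2.
$$
It is proportional to $u^2e^{-u}(1-e^{2(u-w)})_+$, which is a gamma density of mean $3$ multiplied by a nonincreasing function. Its mean after normalization is therefore at most $3$. By (10), (11) and Jensen's inequality,
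$$
J\ \ge\ \frac{\sigma^2}{L+5}. \tag{12}
$$

*Step 5: replacing $5$ by $w$.* Stack $n$ copies of the mechanism by setting
$$
\phi_n(c)=\phi(nc-j)+j(L+w)\quad\text{for } j/n<c<(j+1)/n,\quad 0\le j<n .
$$
This function is nondecreasing, and its range has length at most $n(L+w)$. The new effect determines $j$ almost surely. Each conditional law of the cause is then an original one, shifted and shrunk by the factor $n$. Hence $J(\phi_n)=J(\phi)/n$. Applying (12) to $\phi_n$ and letting $n\to\infty$ gives $J\ge\sigma^2/(L+w)$.

To obtain (6), it remains to check that $\min\{w,5\}\le6\sigma$. Use $(\sinh x/x)^2\ge1+x^2/3+2x^4/45$ with $x=w/2$. If $w^2\le24$, then $\sigma^2\ge w^2/(12+w^2)\ge w^2/36$. If $w^2\ge24$, then $\sigma^2\ge1-1/4.6>25/36$. $\square$

### 3.3 Anticausal error under log-concave noise

We use the localization theorem of Fradelizi and Guédon [7, Theorem 1], which develops a method of Lovász and Simonovits [8]. We need only the following case.

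> Let $K$ be a compact interval, and let $\mathcal P$ be the set of log-concave probability measures on $K$, including point masses, that have nonnegative mean. Every extreme point of $\operatorname{conv}\mathcal P$ is a point mass or has a log-affine density.

**Lemma 3.** *If $C$ is uniform and $N$ is admissible, then $\mathcal E_{C|E}\ge\sigma^2/(L+b)^2$. The inequality is strict if $\phi$ is strictly increasing and $N$ is bounded.*

**Proof.** First let $N$ be log-concave with compact support $K$. Weak limits of log-concave measures are log-concave [9], so $\mathcal P$ is weakly compact. By Milman's theorem, the extreme points of its closed convex hull lie in $\mathcal P$, and so they are extreme in $\operatorname{conv}\mathcal P$. By Choquet's theorem, the law of $N$ is a mixture of these points; see [10] for both theorems.

All components have nonnegative mean and $\mathbb EN=0$, so almost all have mean zero. The point mass at zero has no weight, because $N$ has no atom. Thus $N$ is log-affine with mean zero, conditionally on a variable $Z$ that we take independent of $C$.

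Let $\sigma_Z^2$ be the conditional variance. By Lemma 2, we can apply Lemma 1 with $A_Z=\sigma_Z^2$ and $B_Z=L+\min\{w,6\sigma_Z\}$. We have $\mathbb E\sigma_Z^2=\sigma^2$ and $\mathbb E\sigma_Z^3\le\mathbb E|N|^3$. Hence $\mathbb EA_ZB_Z\le\sigma^2(L+b)$, and the claim follows.

Next let $N$ be log-concave and unbounded. Then $\mathcal E_{C|E}$ is at least $P(|N|\le j)$ times the optimal error under the noise conditioned on $|N|\le j$. That noise is log-concave and bounded, and recentering it does not change the error. Its variance and third absolute central moment converge to those of $N$ as $j\to\infty$, which gives the claim.

Finally, for a mixture of centered log-concave laws, apply Lemma 1 with $A_Z=\sigma_Z^2$ and $B_Z=L+b_Z$. Definition (3) gives $\mathbb E\sigma_Z^2b_Z\le\sigma^2b$. $\square$

### 3.4 Error asymmetry at every noise level

It remains to allow a general cause density, and this leads to the main result.

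**Theorem 1 (Error asymmetry at every noise level).** *Let (1) hold with a nondecreasing $\phi$ and admissible noise. Then*
$$
\mathcal E_{C|E}\ \ge\ \frac{\mathcal E_{E|C}}{(s+bv)^2}. \tag{13}
$$
*In particular, under the independence postulate (2),*
$$
L+bv\le1\quad\Longrightarrow\quad\mathcal E_{E|C}\le\mathcal E_{C|E}.
$$
*The inequalities between the errors are strict if $\phi$ is strictly increasing and $N$ is bounded.*

**Proof.** Given $C$, draw $U$ uniformly from $(0,p(C))$, independently of $N$. Let $I$ be the component of the open set $\{p>U\}$ that contains $C$, and put $Z=(U,I)$. The law of $Z$ gives weight $|I|\,du$ to each component $I$ of $\{p>u\}$. Given $Z$, the cause is uniform on $I$.

After rescaling $I$ to the unit interval, Lemma 3 bounds the conditional error from below by $\sigma^2/B_Z^2$, where $B_Z=(d\phi(I)+b)/|I|$. Moreover,
$$
\mathbb EB_Z=\int_0^\infty\sum_{I}\big(d\phi(I)+b\big)\,du=\int p\,d\phi+bv .
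$$
Lemma 1 completes the proof. $\square$

For normalized data the noise level drops out when the cause is uniform.

**Corollary 1 (Normalized data).** *In Theorem 1, suppose that (2) holds and $E\in[0,1]$. Then*
$$
\mathcal E_{C|E}\ge\frac{\mathcal E_{E|C}}{(1+(v-1)w)^2}.
$$
*For a uniform cause and any strictly increasing $\phi$, we have $\mathcal E_{E|C}<\mathcal E_{C|E}$.*

**Proof.** The range of $E$ has length $L+w\le1$, and $b\le w$. $\square$

For other causes, the nonlinearity of $\phi$ compensates for the term $bv$ up to an explicit noise level. Let $p>0$, let $\phi$ be continuous with $L>0$, and put
$$
\delta=\max_{c\in[0,1]}\Big|\frac1L\int_0^cp\,d\phi-\int_0^cp(x)\,dx\Big| .
$$
This number vanishes exactly when $\phi$ is linear.

**Corollary 2 (Explicit noise threshold).** *In this setting, let the noise be admissible, let (2) hold and let $L\le1$. If $bv\le\delta^2/2$, then*
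$$
\mathcal E_{C|E}\ge(1+\delta^2)^2\,\mathcal E_{E|C}.
$$

**Proof.** Split $(0,1)$ at a maximizing $c$ into $I_1$ and $I_2$. Put
$$
P_j=\int_{I_j}p,\qquad s_j=\int_{I_j}p\,d\phi,\qquad a_j=\frac{s_j}L+\frac{\delta^2}2.
$$
The conditional density on $I_j$ has mean slope $s_j/P_j$, and its constant $v$ is at most $v/P_j$. Also $s_j+bv\le a_j$. Theorem 1, Lemma 1 and Jensen's inequality give
$$
\frac{\mathcal E_{C|E}}{\sigma^2}\ge\sum_j\frac{P_j^3}{a_j^2}\ge\Big(\sum_j\frac{P_j^2}{a_j}\Big)^2 .
$$
We have $\sum a_j=1+\delta^2$, $\sum|P_j-a_j|\ge2\delta$ and $\delta\le1$. By Cauchy–Schwarz,
$$
\sum_j\frac{P_j^2}{a_j}=1-\delta^2+\sum_j\frac{(P_j-a_j)^2}{a_j}\ge1-\delta^2+\frac{4\delta^2}{1+\delta^2}\ge1+\delta^2.\qquad\square
$$

The size of the noise may also depend on the cause. Let $E=\phi(C)+\tau(C)N$, where $0<\tau\le1$ is continuous and $\log\tau$ has total variation $\Lambda<\infty$. Put $q=\tau^2p/\int\tau^2p$. In this model, the independence postulate of [2] reads $\int q\,d\phi=L$.

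**Corollary 3 (Cause-dependent noise).** *If this postulate holds and $N$ is admissible and independent of $C$, then for every integer $m\ge1$,*
$$
\mathcal E_{C|E}\ \ge\ \frac{e^{-4\Lambda/m}\,\mathcal E_{E|C}}{(L+m\,b\,v(q))^2}.
$$

**Proof.** A log-concave density $f$ on $\mathbb R$ with mean zero satisfies $\sup f\le e\,f(0)$ [11]. For $\theta\ge1$ it follows that
$$
f(x/\theta)\ge f(x)^{1/\theta}f(0)^{1-1/\theta}\ge e^{-(1-1/\theta)}f(x)\ge f(x)/\theta .
$$
The resulting inequality is linear in $f$, so it passes to mixtures. If $f_t$ denotes the density of $tN$, then $t^2f_t(x)$ is therefore nondecreasing in $t$.

Put $\theta=e^{\Lambda/m}$. Split $(0,1)$ into $m$ intervals $I_j$ on which $\tau_j\le\tau\le\theta\tau_j$ for constants $\tau_j$. On $I_j$, the joint density of cause and noise satisfies
$$
p\,f_\tau\ \ge\ \theta^{-2}p\,f_{\tau_j}\ \ge\ \theta^{-4}\,\frac{\tau^2p}{\tau_j^2}\,f_{\tau_j}.
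$$
Let $Q_j=\int_{I_j}q$. Apply Theorem 1 to the cause density $q\mathbf 1_{I_j}/Q_j$ and the noise $\tau_jN$, whose effective width is at most $b$. Since $\mathcal E_{E|C}=\sigma^2\int\tau^2p$, we obtain
$$
\mathcal E_{C|E}\ \ge\ \theta^{-4}\,\mathcal E_{E|C}\sum_j\frac{Q_j^3}{\big(\int_{I_j}q\,d\phi+b\,v(q)\big)^2}.
$$
Hölder's inequality, used as in Lemma 1, finishes the proof. $\square$

For $L\le1$ and $m=\lceil b^{-1/2}\rceil$, the ratio of the errors is at least $1-O(\sqrt b)$. The implied constant depends only on $\Lambda$ and $v(q)$, not on the mechanism.

## 4 Evaluations on Artificial Models

We test the limits of Theorem 1 on models that can be analyzed without simulation. The mechanisms below are staircases, but their jumps are inessential. If $N$ has a density, $\phi_j\to\phi$ almost everywhere and $p_j\to p$ in $L^1$, then the joint densities of $(C,E)$ converge in $L^1$. Predictors may be taken with values in $[0,1]$, so $\mathcal E_{C|E}$ converges too.

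### 4.1 The bound is attained

Fix $v\ge1$ and an integer $k\ge2$, and put $\ell=1/(k-1+v)$. Let $p$ equal $v$ on $(0,\ell)$, $1$ on $[\ell,k\ell)$ and $0$ elsewhere. Let $N$ be uniform of width $w$, so that $b=w$, and let
$$
\phi(c)=w\min\{\lfloor c/\ell\rfloor,k-1\}.
$$
All jumps of $\phi$ occur where $p=1$, so (2) holds with $L=(k-1)w$. The effect reveals which cell of length $\ell$ contains $C$, and nothing more. Hence
$$
\mathcal E_{C|E}=\frac{\ell^2}{12}=\frac{\sigma^2}{(L+bv)^2}.
$$
For $w=1/k$ the data are normalized and the bound of Corollary 1 is attained. For every $v>1$, the asymmetry can thus fail at arbitrarily small noise levels.

### 4.2 Log-concavity is the threshold

Let $C$ be uniform and let $N$ have a density with bounded support. The worst ratio of the errors after normalizing the effect is
$$
\gamma(N)=\inf_\phi\frac{(L+w)^2\,\mathcal E_{C|E}}{\sigma^2},
$$
where $\phi$ ranges over increasing diffeomorphisms of $[0,1]$ onto an interval. Shifting $N$ does not change $\gamma$. A value $\gamma(N)<1$ means that the asymmetry is reversed for some mechanism.

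Take $\phi(c)=d\lfloor kc\rfloor$ with $d>0$. The residue $R=N\bmod d$ is then a function of $E$. Consider the predictor
$$
\psi(E)=\frac{E-\mathbb E[N|R]+d/2}{kd}.
$$
With $U=kC-\lfloor kC\rfloor$, its error satisfies
$$
kd\,(C-\psi(E))=d\,(U-\tfrac12)-(N-\mathbb E[N|R]),
$$
and the two terms are independent. Letting $k\to\infty$, which sends the normalized noise level to zero, we find
$$
\gamma(N)\ \le\ \frac{d^2/12+\mathbb E\operatorname{Var}[N|R]}{\sigma^2}. \tag{14}
$$

**Theorem 2 (The role of the noise shape).** *For noise densities with bounded support:*

1. *If the density is log-concave, then $\gamma(N)=1$.*
2. *If the support is a compact interval on which the density is positive, $C^1$ and log-convex, but not log-affine, then $\gamma(N)<1$.*
3. *The infimum of $\gamma(N)$ over unimodal densities is $1/4$.*

**Proof.** *Part 1.* Theorem 1 gives $\gamma\ge1$. For $\phi(c)=Lc$ we have $\mathcal E_{C|E}\le\sigma^2/L^2$, and $L\to\infty$ gives $\gamma\le1$.

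*Part 2.* Let the density $f$ have support $[0,w]$ and mean $m$. Put $G(x)=(x-m)f(x)$, so that $\int G=0$. Since $(\log f)'$ is nondecreasing and not constant,
$$
\beta:=G(w)-G(0)=\int_0^w\big(f+(x-m)f'\big)\,dx=1+\operatorname{Cov}[N,(\log f)'(N)]>1 .
$$
Take $d=w/n$ and let $n\to\infty$. A first-order expansion on each cell gives, uniformly in $\rho\in[0,1)$,
$$
d\sum_{j=0}^{n-1}f((j+\rho)d)=1+o(1),\qquad
d\sum_{j=0}^{n-1}G((j+\rho)d)=\beta d\,(\rho-\tfrac12)+o(d).
$$
The first expression is the density of $R/d$. The second divided by the first is $\mathbb E[N-m\,|\,R=\rho d]$. Therefore
$$
\mathbb E\operatorname{Var}[N|R]=\sigma^2-\beta^2d^2/12+o(d^2),
$$
and the right side of (14) is below $1$ for large $n$.

*Part 3.* By Khinchine's theorem [12], a unimodal variable has the law of $m_0+VZ$, where $m_0$ is a mode and $V$ is uniform on $[0,1]$ and independent of $Z$. Given $Z$, the noise is uniform of width $|Z|\le w$. Lemmas 1 and 2 give
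$$
(L+w)^2\,\mathcal E_{C|E}\ \ge\ \frac{\mathbb EZ^2}{12}=\frac{\mathbb E(N-m_0)^2}{4}\ \ge\ \frac{\sigma^2}4 .
$$

For the converse, let $d=1/n$. Let $N$ be uniform on $[0,1]$ with probability $\varepsilon$, and uniform on $[0,d^2]$ otherwise. This density is unimodal. Guessing $N=0$ when $R\le d^2$ and $N=1/2$ otherwise shows that
$$
\mathbb E\operatorname{Var}[N|R]\le d^4+\varepsilon\,(1/12+d).
$$
As $n\to\infty$, we have $\sigma^2\to\varepsilon/3-\varepsilon^2/4$. The limit superior of the right side of (14) is thus at most $1/(4-3\varepsilon)$. Now let $\varepsilon\to0$. $\square$

A standard scale interpolates between log-concavity and unimodality. For $\kappa<0$, a density $f$ is called $\kappa$-concave if $f^\kappa$ is convex on its support. Log-concavity is the case $\kappa=0$, and unimodality is the limit $\kappa\to-\infty$. The density proportional to $(1+x)^{1/\kappa}$ on $[0,1]$ is $\kappa$-concave and falls under part 2. The guarantee of Corollary 1 therefore holds at $\kappa=0$ and fails for every $\kappa<0$.

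### 4.3 The squared loss matters

Let $N$ be standard exponential, up to a shift, and use the staircase of Section 4.2 with $d=\log3$. The optimal causal absolute error is $\log2$.

In the anticausal direction, $kdC=E-R+d-W$, where $W=N-R+d(1-U)$. The density of $W$ is $2\cdot3^{-j-1}/d$ on $[jd,(j+1)d)$ for $j\ge0$. Its median is $3d/4$, and $\mathbb E|W-3d/4|=5d/8$.

Divide the effect by $kd$, so that $L<1$. For every $k$, the ratio of the anticausal to the causal absolute error is then at most
$$
\frac{5\log3}{8\log2}=\frac{\log243}{\log256}<1 .
$$
Since $L+bv\to1$ as $k\to\infty$, the analogue of Theorem 1 for absolute error is false.

## 5 Related Work

The closest results are [1] and [2], whose postulates descend from the information-geometric approach to causal inference [13,5]. The theorem of [2] fixes a twice differentiable mechanism and lets bounded noise tend to zero. It needs no shape assumption and allows more general dependence of the noise on the cause than Corollary 3, but it gives no bound at a prescribed noise level. Our bounds hold at each noise level and uniformly over mechanisms. Theorem 2 shows that such a statement requires an assumption on the shape. This does not conflict with [2], because the mechanisms in Section 4 change with the noise level.

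More recently, Daniušis [14] proved a small-noise asymmetry for non-injective mechanisms after a rank transformation. For monotone mechanisms, that work takes the inequality between the conditional variances as a hypothesis.

General lower bounds on estimation error are not suited to the sharp constant in (13). The van Trees inequality [15] involves the Fisher information of the noise and the mean squared slope, where we need the variance and the mean slope. The Ziv–Zakai method [16] is natural for symmetric noise, but its basic form is tight only for symmetric unimodal posteriors [17].

Our proof uses several standard ideas. Concavity of the optimal error in the source and noise laws, which underlies Lemma 1, is familiar from zero-delay coding [18]. The reduction in Lemma 3 is the method of [7,8]. Writing a convex kernel as a mixture of triangles, as in (10), goes back to Pólya, and Step 5 is a form of the tensor power trick. To our knowledge, Lemma 2 and the two theorems are new.

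## 6 Contributions

**Inverse and reverse regression.** The bound of [1] concerns the predictor $\phi^{-1}$. Inequality (13) applies to every predictor at finite noise, so accepting bias cannot push the error below it.

**Calibration models.** Consider a uniform input, admissible noise and an instrument whose response has range $L$. Every monotone response has error at least $\sigma^2/(L+b)^2$, while the linear response achieves at most $\sigma^2/L^2$. A nonlinear design therefore gains at most a boundary term. Under skewed unimodal noise, it can gain a factor approaching four.

**Causal inference.** Corollaries 1 and 2 give explicit conditions under which the population version of the rule of [2] selects the true direction. Section 4 identifies causes, noise shapes and a loss function for which a comparison of errors selects the wrong one.

## 7 Conclusion

Under the independence postulate and log-concave additive noise, every monotone mechanism $\phi$ and every predictor $\psi$ satisfy
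$$
\mathbb E\,(E-\phi(C))^2\ \le\ (L+bv)^2\ \mathbb E\,(C-\psi(E))^2 .
$$
The inequality needs neither small nor symmetric noise, and it is attained. It fails for every weaker notion of $\kappa$-concavity. We have not characterized the individual noise laws with $\gamma(N)=1$. It also remains open whether Lemma 2 extends to non-monotone mechanisms or to vector-valued variables.

## References

1. P. Blöbaum, T. Washio, S. Shimizu. Error asymmetry in causal and anticausal regression. *Behaviormetrika* 44, 2017. arXiv:1610.03263.
2. P. Blöbaum, D. Janzing, T. Washio, S. Shimizu, B. Schölkopf. Analysis of cause-effect inference by comparing regression errors. *PeerJ Computer Science* 5:e169, 2019.
3. B. Schölkopf, D. Janzing, J. Peters, E. Sgouritsa, K. Zhang, J. Mooij. On causal and anticausal learning. *ICML*, 2012.
4. P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS* 21, 2009.
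5. D. Janzing, B. Schölkopf. Semi-supervised interpolation in an anticausal learning scenario. *JMLR* 16, 2015.
6. E. L. Lehmann. Some concepts of dependence. *Ann. Math. Statist.* 37, 1966.
7. M. Fradelizi, O. Guédon. The extreme points of subsets of s-concave probabilities and a geometric localization theorem. *Discrete Comput. Geom.* 31:327–335, 2004.
8. L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4:359–412, 1993.
9. C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12, 1974.
10. R. R. Phelps. *Lectures on Choquet's Theorem*, 2nd ed. Springer, 2001.
11. M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.* 69, 1997.
12. S. Dharmadhikari, K. Joag-Dev. *Unimodality, Convexity, and Applications*. Academic Press, 1988.
13. D. Janzing et al. Information-geometric approach to inferring causal directions. *Artificial Intelligence* 182–183, 2012.
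14. P. Daniušis. Graph Dirichlet energy for fitting-free bivariate causal inference. arXiv:2610.21892, 2026.
15. R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
16. J. Ziv, M. Zakai. Some lower bounds on signal parameter estimation. *IEEE Trans. Inform. Theory* 15, 1969.
17. M. Jeong, A. Dytso, M. Cardone. Functional properties of the Ziv–Zakai bound with arbitrary inputs. arXiv:2305.02970, 2023.
18. E. Akyol, K. Viswanatha, K. Rose, T. Ramstad. On zero-delay source-channel coding. *IEEE Trans. Inform. Theory* 60, 2014.
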